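\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,hyperref}

\newtheorem{propo}{Proposition}[section]
\newtheorem{lemma}[propo]{Lemma}
\newtheorem{thm}{Theorem}

\def\R{{\mathbb R}}
\def\E{{\mathbb E}}
\def\T{{\mathbb T}}
\def\cM{{\cal M}}
\def\cF{{\cal F}}
\def\cP{{\cal P}}
\def\cK{{\cal K}}
\def\cJ{{\cal J}}
\def\vol{{\rm vol}}
\def\eps{\varepsilon}
\def\hi{\hat\iota}
\def\hM{\widehat M}
\def\hG{\widehat G}
\def\hJ{\widehat J}
\def\hF{\widehat F}
\def\hT{\widehat\Theta}
\def\hq{\hat q}
\def\hp{\hat p}
\def\tn{\tilde\nu}

\title{The Price of Unknown Geometry:\\ Minimax Entropy Estimation on Closed Manifolds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Entropy estimators are often applied to data lying on a low dimensional manifold that is itself unknown. We determine what this ignorance costs. Let $n$ independent noiseless samples be drawn from a density of H\"older smoothness $s$, bounded away from zero, on a closed $d$-dimensional submanifold of $\R^D$ with smoothness $\beta$ and reach bounded below. Assume $\beta\ge2$ and $0<s\le\beta$, and put $\alpha=\beta-1$. Over classes of sufficiently large radius, the minimax root mean squared error for the intrinsic Shannon and R\'enyi entropies is, up to constants,
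\[
n^{-1/2}\;+\;n^{-\frac{4s}{d+4s}}\;+\;n^{-\frac{2\alpha}{d}-\frac{2\alpha}{d+4\alpha}} .
\]
The first two terms are the rate on a known manifold. The third is the price of the geometry. It is negligible when $s\le\alpha$, and it dominates when $s>\alpha$ and $d$ is large. If the geodesic distances between the samples are supplied, we attain error $O(n^{-1/2}+n^{-3s/(d+2s)})$. For $s=\beta=2$, the parametric rate is thus attainable exactly when $d\le8$ with geodesic distances, and exactly when $d\le6$ without them. This answers, in the minimax sense, a question of Gao, Oh and Viswanath on whether geodesic distances can be dispensed with.
\end{abstract}

\section{Introduction}

High dimensional data frequently have few degrees of freedom, and much of unsupervised learning rests on modeling them as samples from a manifold. The information content of such data is measured by the {\em intrinsic} entropy, computed with respect to the volume of the manifold \cite{CH04}. This quantity depends on two unknown objects: the density, and the reference measure against which the density is defined.

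Classical nearest neighbor estimators \cite{KL87} use the ambient volume, and they degrade when the data concentrate on a lower dimensional set \cite{GVG15}. Gao, Oh and Viswanath \cite{GOV16} responded with a local likelihood estimator that fits the shape of the data around each sample. In \cite[Section 7.2]{GOV16} they ask whether the faster rates available on a low dimensional manifold can be obtained {\em without} knowing the geodesic distances between the samples.

For density estimation at a point, the answer is yes provided the manifold is one degree smoother than the density \cite{OG09,BH21}. Less is known for entropy. There are consistency results \cite{CH04}, laws of large numbers and central limit theorems around the mean \cite{PY13}, and bias bounds for nearest neighbor estimators in terms of an intrinsic dimension \cite{SP16}. In Euclidean space, the optimal rate for a positive density of smoothness $s$ is $n^{-1/2}+n^{-4s/(d+4s)}$ \cite{BM95,KP96,RLTV08}. We know of no published result that attains this rate on an unknown manifold or shows it to be unattainable. Substituting an estimated manifold does not decide the matter. A manifold of smoothness $\beta$ and its volume measure can be recovered only to accuracy about $n^{-\beta/d}$ \cite{AL19,Div22}, which can be far larger than the Euclidean rate.

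We study the question over all estimators, for noiseless samples from a density of smoothness $s$, bounded away from zero, on a closed manifold of smoothness $\beta\ge\max(2,s)$. Throughout, $\alpha=\beta-1$ and
\begin{equation}\label{eq:gamma}
\gamma(t)=\frac{2t}{d}+\frac{2t}{d+4t},\qquad\text{so that}\qquad \frac{4t}{d+4t}<\gamma(t)<\frac{4t}{d}\quad(t>0).
\end{equation}

\noindent{\bf Main Results}:
\begin{enumerate}
\item {\bf Entropy} estimation: For every smooth integral functional of the density, we construct an estimator with error $O(n^{-1/2}+n^{-4s/(d+4s)}+n^{-\gamma(\alpha)})$. It corrects the volume of a pilot manifold using slopes between samples that are much closer than typical nearest neighbors. For $s\le\alpha$ this is the rate on a known manifold.

\item {\bf Optimality}: For Shannon and R\'enyi entropies, and classes of large enough radius, all three terms are necessary. There is no logarithmic gap. The parametric rate is therefore attainable if and only if $s\ge d/4$ and $\alpha\ge(\sqrt5-1)d/8$.

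\item {\bf Geodesic} distances: If they are supplied, the error is $O(n^{-1/2}+n^{-3s/(d+2s)})$, so $s\ge d/4$ alone gives the parametric rate. For $s=\beta=2$ and every $d\ge7$, this is polynomially smaller than the worst case error of any estimator that sees only the samples.
\end{enumerate}

Section \ref{sec:model} sets up the model, and Sections \ref{sec:est}--\ref{sec:geo} present these results in turn. Related work is discussed in Section \ref{sec:disc}, and the proofs follow.

\section{Intrinsic entropy and a pilot manifold}\label{sec:model}

Fix integers $1\le d<D$ and reals $\beta\ge2$, $0<s\le\beta$ and $L>1$. We write $C^t$ for the H\"older space, with $C^t=C^{t-1,1}$ for positive integers $t$. Let $\cM$ be the set of compact, connected, $d$-dimensional $C^\infty$ submanifolds $M\subset B(0,L)\subset\R^D$ without boundary that have the following property. For every $z\in M$, inside $B(z,1/L)$ the set $M$ coincides with the graph, over its tangent plane at $z$, of a function of $C^\beta$ norm at most $L$. As in \cite{BH21,Div22}, no bound is placed on higher derivatives. These manifolds have reach bounded below \cite[Theorem 4.18]{Fed59}.

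Let $\cF$ be the set of $F:\R^D\to[1/L,L]$ with $\|F\|_{C^s}\le L$. Let $\cP(M)$ be the set of probability measures $f\,d\vol_M$ with $f=F|_M$ for some $F\in\cF$, and let $\cP=\bigcup_{M\in\cM}\cP(M)$. From $n$ i.i.d.\ samples we estimate
\[
\Theta=\int_M\varphi(f)\,d\vol_M,\qquad \varphi\in C^\infty(0,\infty).
\]
We call $\Theta$ an {\em entropy functional} if $\varphi(t)=-t\log t$, or if $\varphi(t)=t^\lambda$ with $\lambda>0$, $\lambda\neq1$. In the second case $\Theta$ is bounded away from $0$ and $\infty$, so the R\'enyi entropy $(\log\Theta)/(1-\lambda)$ has the same rates as $\Theta$. Constants in $\lesssim$ and $O(\cdot)$ depend only on $d,D,s,\beta,L,\varphi$, and $n$ is assumed large. We set
\[
\eps=n^{-1/d},\qquad \rho=\eps(\log n)^2 .
\]

Our first step is to move the problem to a known manifold. The next proposition, proved in Section \ref{sec:pfpilot}, describes the volume that is lost in doing so. Repeated indices are summed, and $G^{ij}$ denotes the inverse of $G_{ij}$.

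\begin{propo}\label{pro:pilot}
There is a finite list of smooth closed manifolds, each with a fixed finite atlas, with the following property. From $n$ samples of any $P\in\cP$ one can select $N$ from the list and a smooth, uniformly bi-Lipschitz embedding $\hi:N\to\R^D$ with $\|\hi\|_{C^\beta}\lesssim1$, such that, on an event of probability $1-O(1/n)$, the nearest point projection $\pi$ onto $\hM=\hi(N)$ maps $M$ diffeomorphically onto $\hM$. Write $\Phi=(\pi|_M)^{-1}\circ\hi=\hi+\nu$. On this event, in each chart:
\begin{enumerate}
\item[(a)] $\|\nu\|_{C^\beta}\lesssim1$, $|\nu|\lesssim\rho^\beta$ and $|\nabla\nu|\lesssim\rho^\alpha$.
\item[(b)] There is a random function $R\ge\eps$ with $\E\int R^{4\alpha}dy\lesssim\eps^{4\alpha}$, the expectation being restricted to the event, such that $|\nu(y')|+|\nabla\nu(y')|\lesssim(R(y)+|y'-y|)^\alpha$.
\item[(c)] Let $J$ and $\hJ$ be the volume elements of $\Phi$ and $\hi$. Put $\hG_{ij}=\partial_i\hi\cdot\partial_j\hi$ and $G_{ij}=\hG_{ij}-2\,\partial_i\partial_j\hi\cdot\nu$. Then
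\begin{equation}\label{eq:vol}
\log\frac{J}{\hJ}=a+w+O(\rho^{4\alpha}),\qquad a=\frac12\log\frac{\det G}{\det\hG},\qquad w=\frac12G^{ij}\,\partial_i\nu\cdot\partial_j\nu .
\end{equation}
Moreover $|a|\lesssim\rho^\beta$, and $G$ and $a$ are bounded in $C^\alpha$. If $\beta>2$, then $a$ is bounded in $C^\beta$.
\end{enumerate}
\end{propo}

A fresh sample $X$ reveals $Y=\hi^{-1}(\pi(X))$ and $\nu(Y)=X-\pi(X)$, hence also $G(Y)$ and $a(Y)$. It does not reveal the squared slope $w(Y)$. This is the only part of the geometry that is expensive to estimate.

\section{Close pair entropy estimator}\label{sec:est}

We use five independent samples of size $n$, which affects only constants. The first produces $\hi$. Decreasing $s$ if necessary, we assume that
\begin{equation}\label{eq:reduce}
s\le d/4\qquad\text{and}\qquad \frac{4s}{d+4s}\le\gamma(\alpha).
\end{equation}
If $s$ is decreased no more than needed, the rate we aim for is then of order $n^{-4s/(d+4s)}$. Put $\sigma=\min(s,\alpha)$. The two main bandwidths are
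\[
h_1=n^{-\frac2{d+4s}},\qquad h_2=n^{-\frac1d-\frac1{d+4\sigma}} .
\]
Both are at most the typical nearest neighbor distance $\eps$.

Take a smooth partition of unity $\{\chi\}$ subordinate to the atlas of $N$. For each $\chi$, let $\chi'$ be a smooth cutoff in the same chart that equals one near the support of $\chi$. We regard the chart as a subset of the torus $\T^d=\R^d/\mathbb Z^d$, and extend cut off functions and measures periodically. Let $K$ be an even Schwartz function whose Fourier transform equals one near the closed unit ball and vanishes outside the ball of radius two. Put $K_b=b^{-d}K(\cdot/b)$.

The density of $Y$ in the chart is $p=(F\circ\Phi)J$. Let $q=p/\hJ$. Denote by $P_0,\dots,P_3$ the empirical measures of $Y$ in the other four samples. With $b_0=n^{-1/(d+2s)}$, choose $\hF\in\cF$ minimizing, up to $1/n$,
\begin{equation}\label{eq:pilotF}
\sum_\chi\big\|K_{b_0}*(\chi'\hJ^{-1}P_0)-\chi'\,\hF\circ\hi\big\|_\infty .
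\end{equation}
Set $\hq=\hF\circ\hi$, $\hp=\hJ\hq$ and $v=p-\hp$.

We expand $\Theta$ around these pilots. Let $\Lambda(q,a)=e^a\varphi(qe^{-a})$, $A_1=(\Lambda(q,a)-\Lambda(q,0))/q$ and $A_2=\partial_a\Lambda(q,a)/q^2$. Define
\[
c_j=\frac{\varphi^{(j+1)}(\hq)}{(j+1)!\,\hJ^{j}},\qquad
m_j=\frac{\partial_q^jA_1(\hq,a)}{j!\,\hJ^{j}},\qquad
\omega_j=\frac{\chi\,\partial_q^jA_2(\hq,a)}{\hJ^{j+1}},\qquad
u_j=\chi\,(c_jv+m_jp).
\]
We show in Section \ref{sec:pfupper} that, up to a negligible remainder, $\Theta$ equals
\begin{equation}\label{eq:expand}
\sum_\chi\int\Big\{\chi\hJ\varphi(\hq)+u_0+u_1v+u_2v^2+\omega_0\,p^2w+\omega_1\,p^2w\,v\Big\}\,dy .
\end{equation}
The coefficients $c_j,m_j,\omega_j$ are known at every sample point. Hence
\[
U_j=\chi\big(c_j(P_1-\hp\,dy)+m_jP_1\big),\qquad V_k=\chi'(P_k-\hp\,dy)\quad(k=2,3)
\]
are observable signed measures, with means $u_j\,dy$ and $\chi'v\,dy$. Write $\tn=\chi'\nu$. For a bandwidth $b$ and a function $g$, define
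\begin{align*}
Q_{j,b}[g]&=\int g\,(K_b*V_2)\,dU_j,\\
W_{j,b}[g]&=\frac14\int_{\T^d}\int_{\R^d}(g\,\omega_jG^{kl})(y)\,\partial_k\partial_lK_b(y'-y)\,|\tn(y')-\tn(y)|^2\,\chi'(y')\,dP_2(y')\,dP_1(y).
\end{align*}
These estimate $\int g\,u_jv$ and $\int g\,\omega_jp^2w$. A further factor $v$ is inserted by the two block device of \cite{KP96}. For $T=Q_2$ or $T=W_1$, let
\[
T^*_h=T_h[K_\eps*V_3]+T_{h'}[(K_{h'}-K_\eps)*V_3],\qquad h'=\sqrt{\eps h}.
\]
The estimator is
\begin{equation}\label{eq:est}
\hT=\sum_\chi\Big\{\int\chi\hJ\varphi(\hq)\,dy+U_0(\T^d)+Q_{1,h_1}[1]+Q^*_{2,h_1}+W_{0,h_2}[1]+W^*_{1,h_2}\Big\}.
\end{equation}
We set it to zero if it is undefined, and clip it to a fixed bounded interval containing all values of $\Theta$ on $\cP$.

\begin{thm}\label{thm:upper}
Let $\beta\ge2$, $0<s\le\beta$ and $\varphi\in C^\infty(0,\infty)$. Then
\[
\sup_{P\in\cP}\big(\E(\hT-\Theta)^2\big)^{1/2}\;\lesssim\; n^{-1/2}+n^{-\frac{4s}{d+4s}}+n^{-\gamma(\alpha)} .
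\]
If $M\in\cM$ is known, there is an estimator satisfying the same bound over $\cP(M)$ without the last term.
\end{thm}

The proof is in Section \ref{sec:pfupper}.

\medskip\noindent{\bf Main technical tool}:
A kernel at bandwidth $b$ misses a part of size $b^t$ of a $C^t$ function. We need a bias of order $b^{2t}$ for products of several rough factors, evaluated at different points of a segment. The next lemma provides this. We state it for a general measure preserving action, because we apply it both to translations and to the geodesic flow.

\begin{lemma}\label{lem:tails}
Let $(T_z)_{z\in\R^m}$ be a measurable, measure preserving action on a probability space $(\Omega,\mu)$, and let $K$ be as above in dimension $m$. For bounded $g$, put $K_bg=\int K_b(z)\,g\circ T_z\,dz$ and $\tau_b(g)=\sup|g-K_bg|$. Given bounded $g_1,\dots,g_k$ with $k\ge2$, and $\theta_1,\dots,\theta_k\in[0,1]$, let
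\[
\Gamma(z)=\int_\Omega\prod_{i=1}^k g_i\circ T_{\theta_iz}\;d\mu .
\]
For every $b>0$ there is a bounded function $\Gamma_b$, with Fourier support in $\{|\xi|\le1/b\}$, such that
\[
\sup_z|\Gamma(z)-\Gamma_b(z)|\le C_k\sum_{i\ne j}t_it_j\prod_{l\ne i,j}\|g_l\|_\infty,\qquad t_i=\tau_{2kb}(g_i)+\tau_{4k^2b}(g_i).
\]
\end{lemma}

\section{The geometric barrier}\label{sec:barrier}

No term in Theorem \ref{thm:upper} can be removed.

\begin{thm}\label{thm:lower}
Let $\beta\ge2$ and $0<s\le\beta$, let $\Theta$ be an entropy functional, and let $L\ge L_0(d,D,s,\beta)$. Then
\[
\inf_{\hT}\sup_{P\in\cP}\E|\hT-\Theta|\;\gtrsim\; n^{-1/2}+n^{-\frac{4s}{d+4s}}+n^{-\gamma(\alpha)} .
\]
The first two terms are a lower bound already over $\cP(M_0)$, for one fixed $M_0\in\cM$.
\end{thm}

The proof is in Section \ref{sec:pflower}. Informally, the samples determine the slope of $M$ only to accuracy $\eps^\alpha$. Wrinkles of wavelength $h=\eps r$ and height $h^\beta$ change the entropy by about $h^{2\alpha}$, and they can be designed so that isolated samples carry no information about them. Two samples in the same wrinkle see a slope $h^\alpha$ of random sign, added to an unknown slope of size $\eps^\alpha$. Such a pair carries information of order $r^{4\alpha}$, and there are about $nr^d$ such pairs. The wrinkles are invisible when $nr^{d+4\alpha}$ is small, which gives $h^{2\alpha}\asymp n^{-\gamma(\alpha)}$.

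By \eqref{eq:gamma}, the geometric term is negligible when $s\le\alpha$, and it dominates for fixed $s>\alpha$ and large $d$. With $t=\alpha/d$, the condition $\gamma(\alpha)\ge1/2$ reads $16t^2+4t\ge1$, that is, $t\ge(\sqrt5-1)/8$.

\section{Breaking the barrier with geodesic distances}\label{sec:geo}

Suppose now that the distances $d_M(X_i,X_j)$ are observed along with the samples. Choose a bounded function $k_0$ supported in $[1/2,1]$ such that $\kappa(t)=|S^{d-1}|\,t^{d-1}k_0(t)$ has integral one and vanishing moments of all integer orders in $[1,4\beta]$. In this section $P_1,P_2,P_3$ are the empirical measures of the points $X$ themselves. Put
\[
\tilde f_j(x)=\int b^{-d}k_0\big(d_M(x,x')/b\big)\,dP_j(x'),\qquad j=2,3 .
\]
Decrease $s$ to $d/4$ if it is larger. Define $\hF$ by \eqref{eq:pilotF} with the $L^3$ norm in place of the sup norm. Let $e_0(x)+e_1(x)t+e_2(x)t^2$ be the quadratic Taylor polynomial of $\varphi(t)/t$ at $t=\hF(x)$. The estimator, clipped as before, is
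\[
\hT_{\rm geo}=\int\big(e_0+e_1\tilde f_2+e_2\tilde f_2\tilde f_3\big)\,dP_1 .
\]

\begin{thm}\label{thm:geo}
Let $\beta\ge2$, $0<s\le\beta$ and $\varphi\in C^\infty(0,\infty)$. For a suitable bandwidth $b$,
\[
\sup_{P\in\cP}\big(\E(\hT_{\rm geo}-\Theta)^2\big)^{1/2}\;\lesssim\; n^{-1/2}+n^{-\frac{3s}{d+2s}} .
\]
For $\varphi(t)=t^2$ the bound improves to $n^{-1/2}+n^{-4s/(d+4s)}$.
\end{thm}

The proof is in Section \ref{sec:pfgeo}. On the fixed manifold $M_0$ the geodesic distances are functions of the samples, so the last assertion of Theorem \ref{thm:lower} still applies. Hence, for entropy functionals and $L\ge L_0$, geodesic distances give the parametric rate if and only if $s\ge d/4$. For the R\'enyi entropy of order two, they give the known manifold rate for every $s\le\beta$. Table \ref{tab} collects the results for $s=\beta=2$.

\begin{table}[h]
\centering
\begin{tabular}{lccc}
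\toprule
Available information & $d\le6$ & $d=7,8$ & $d\ge9$\\
\midrule
samples and the manifold & $1/2$ & $1/2$ & $\frac8{d+8}$\\[3pt]
samples and geodesic distances & $1/2$ & $1/2$ & between $\frac6{d+4}$ and $\frac8{d+8}$\\[3pt]
samples only & $1/2$ & $\frac2d+\frac2{d+4}$ & $\frac2d+\frac2{d+4}$\\
\bottomrule
\end{tabular}
\caption{Exponent of $1/n$ in the minimax error for Shannon entropy, when $s=\beta=2$ and $L\ge L_0$.}
\label{tab}
\end{table}

The answer to the question of \cite{GOV16} thus has two parts. Rates governed by the intrinsic dimension never require geodesic distances, and when $s\le\alpha$ neither does the optimal rate. When the density is as smooth as the manifold, geodesic distances can carry information that no estimator, local or otherwise, can extract from the samples.

\section{Discussion}\label{sec:disc}

\subsection{Integral functionals in Euclidean space}
The exponent $4s/(d+4s)$ goes back to \cite{BR88} for quadratic functionals. General functionals were treated in \cite{BM95,Lau96}, and the cubic correction needed for $s<d/4$ comes from \cite{KP96}; see also \cite{RLTV08}. The terms $U_0$ and $Q$ in \eqref{eq:est}, and the first two lower bounds, adapt these ideas. The argument behind Lemma \ref{lem:tails} is the frequency separation familiar from Littlewood--Paley theory. If the density may vanish, even the Euclidean rate is different \cite{HJWW20}.

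\subsection{Unknown manifolds and close pairs}
Kernel estimators built from geodesic distances were studied in \cite{Pel05}. The accuracy of our pilot manifold is, up to logarithms, that of \cite{AL19}. Divol \cite{Div22} showed that an unknown manifold does not change the Wasserstein rate of measure estimation when $s\le\alpha$. Tang and Yang \cite{TY23} found a separate support term in the rate under adversarial losses.

Close pairs have a long history in variance estimation for regression with random design \cite{RLTV08,SGWH20}, where recent lower bounds appear in \cite{ALo26}. The statistic $W$ is closest in spirit to the two scale estimator of \cite{DMRW26}, which removes a trend at scale $\eps$ and then differences a close pair. There the remaining slope is a bias to be suppressed, while here it is the quantity to be estimated.

\subsection{What remains open}
Our estimators use $d,s,\beta,L$, and the pilots are found by exhaustive search, so we make no claim of computational efficiency. We have not analyzed the local likelihood estimator of \cite{GOV16} itself. The exact rate for Shannon entropy with geodesic distances is left open when $s<d/4$ and $4s/(d+4s)>\gamma(\alpha)$; in all other cases it follows from Theorems \ref{thm:upper}--\ref{thm:geo}. Manifolds with boundary, observation noise and $s>\beta$ are not covered.

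\section{Proof of Proposition \ref{pro:pilot}}\label{sec:pfpilot}

{\bf Construction.} By the Arzel\`a--Ascoli theorem, the Hausdorff closure of $\cM$ is compact, its members are $C^\beta$ manifolds with uniform local graph bounds, and convergence in it implies $C^1$ convergence of local graphs. By smooth approximation \cite[Chapter 2]{Hir76}, each member is a small normal graph over some $C^\infty$ submanifold $N$. All nearby members are then normal graphs over the same $N$, with uniformly bounded $C^\beta$ norms. A finite subcover gives a finite list such that every $M\in\cM$ is the image of a uniformly bi-Lipschitz embedding of some $N$ in the list, with bounded $C^\beta$ norm.

Fix a finite $\eps^\beta$-net of $\cM$ in the Hausdorff distance. Select its first member that passes within $\eps^\beta$ of every sample, and let $\iota_1$ be the embedding of that member. Using a partition of unity, mollify $\iota_1$ at scale $\eps$ with a smooth compactly supported kernel of order greater than $\beta$. The result $\hi$ satisfies
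\begin{equation}\label{eq:moll}
\|\hi-\iota_1\|_\infty\lesssim\eps^\beta,\quad\|\nabla\hi-\nabla\iota_1\|_\infty\lesssim\eps^\alpha,\quad\|\hi\|_{C^\beta}\lesssim1,\quad|\nabla^j\hi|\le C_j(1+\eps^{\beta-j}).
\end{equation}
In particular $\hi$ is uniformly bi-Lipschitz, and $\hM$ has reach bounded below.

{\bf Closeness.} Fix a small constant $\eta>0$. We work on the event that every point of $M$ is within $\eta\rho/2$ of a sample. By a covering argument, it fails with probability $O(n\exp(-c(\log n)^{2d}))$. For $z\in M$, let $R(z)$ be the smallest $R=2^j\eps$, $j\ge0$, such that every point of $M\cap B(z,R)$ is within $\eta R$ of a sample. On our event $R\le\rho$. The same covering argument gives $\mathbb P(R(z)>2^j\eps)\lesssim\exp(-c2^{jd})$ for $2^j\eps\le\rho$. Hence $\E\int_MR^{4\alpha}d\vol_M\lesssim\eps^{4\alpha}$ on the event.

All of $M$ lies within $O(\rho)$ of $\hM$. In a ball of radius $O(\sqrt\rho)$, both manifolds are within $O(\rho)$ of their tangent planes. So the tangent planes at $z$ and $\pi(z)$ make an angle $O(\sqrt\rho)$, and $\pi|_M$ is a local diffeomorphism. It is onto because $\hM$ is connected. It is injective because a chord of $M$ of length $O(\rho)$ is nearly tangent, and so cannot be normal to $\hM$.

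Near $z$, both manifolds are graphs over $T_zM$ of functions bounded in $C^\beta$. Let $u$ be the difference of these functions, with $z$ as the origin. Then $u=O(\eps^\beta)$ at the projections of the nearby samples. With $R=R(z)$, the Taylor polynomial of $u$ of degree less than $\beta$ is therefore $O(R^\beta)$ on an $\eta R$-net of the ball of radius $R/2$. For small $\eta$, Markov's inequality for polynomials extends this bound to the whole ball. This gives $|\nabla^ju(0)|\lesssim R^{\beta-j}$ for $0\le j<\beta$. Thus $R^{-\beta}u(R\,\cdot)$ is bounded in $C^\beta$ on any fixed ball. The same holds with $R=\rho$.

{\bf Regularity.} Let $R$ be $R(z)$ or $\rho$, and let $\hi(y_0)=\pi(z)$. Let $E$ be a local orthonormal normal frame of $\hM$, obtained from $\nabla\hi$ by the Gram--Schmidt process. Consider the rescaled normal coordinates
\[
\Psi(\xi,\zeta)=R^{-1}\big(\hi(y_0+R\xi)-\hi(y_0)\big)+E(y_0+R\xi)\,\zeta .
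\]
By \eqref{eq:moll}, $R^j|\nabla^{j+1}\hi|\lesssim 1+\eps^\alpha(\log n)^{2j}\lesssim1$ for each fixed $j$. So $\Psi$ and $\Psi^{-1}$ have bounded derivatives of every fixed order on a fixed neighborhood of the origin.

The rescaled copy of $M$ is parametrized by $\xi'\mapsto\Psi(\xi',0)+R^\alpha\tilde u(\xi')$, with $\tilde u$ bounded in $C^\beta$. Applying $\Psi^{-1}$ gives $(\xi,\zeta)=(\xi',0)+R^\alpha\bar u(\xi')$, with $\bar u$ bounded in $C^\beta$. Inverting the first component shows that $R^{-\alpha}\zeta$ is bounded in $C^\beta$ as a function of $\xi$. Since $\nu=RE\zeta$,
\begin{equation}\label{eq:scaled}
\xi\mapsto R^{-\beta}\nu(y_0+R\xi)\quad\text{is bounded in $C^\beta$ on a fixed ball.}
\end{equation}
Taking $R=\rho$ at every $y_0$ proves (a). Taking $R=R(z)$ gives $|\nabla^j\nu(y_0)|\lesssim R(z)^{\beta-j}$ for $j<\beta$. Taylor's theorem and (a) then prove (b) with $R\circ\Phi$, since $\Phi$ is uniformly bi-Lipschitz.

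{\bf Volume element.} Differentiating $\partial_i\hi\cdot\nu=0$ gives $\partial_i\hi\cdot\partial_j\nu=-S_{ij}$, where $S_{ij}=\partial_i\partial_j\hi\cdot\nu$. Hence $\partial_i\Phi\cdot\partial_j\Phi=G_{ij}+\partial_i\nu\cdot\partial_j\nu$, and expanding the log determinant around $G$ gives \eqref{eq:vol}. Also $a=\frac12\log\det(I-2\hG^{-1}S)=O(\rho^\beta)$.

If $\beta=2$, then $|\nabla S|\lesssim\rho^2/\eps+\rho\lesssim1$, so $G$ and $a$ are bounded in $C^\alpha$. If $\beta>2$, then \eqref{eq:moll} shows that $\nabla^2\hi(y_0+\rho\,\cdot)$ has bounded derivatives of every fixed order. So $S$ and $a$ inherit \eqref{eq:scaled} with $R=\rho$, and they are bounded in $C^\beta$. As $\hG$ is bounded in $C^\alpha$, this proves (c). \qed

\section{Proof of Lemma \ref{lem:tails}}

Along every orbit, $K_bg$ has Fourier support in $\{|\xi|\le2/b\}$. Also, $K_b$ fixes every bounded function whose Fourier support along orbits lies in $\{|\xi|\le1/b\}$. Put $g_i'=K_{2kb}g_i$ and $g_i''=K_{4k^2b}g_i$. Define $\Gamma_b$ as $\Gamma$ with each $g_i$ replaced by $g_i'$. Its Fourier support lies in $\{|\xi|\le1/b\}$.

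By telescoping, $\Gamma-\Gamma_b$ is a sum of $k$ integrals. The $i$-th contains the factor $g_i-g_i'$ and, for each $j\ne i$, either $g_j$ or $g_j'$. Replace these other factors by $g_j''$, one at a time. Each replacement costs at most $C_kt_it_j\prod_{l\ne i,j}\|g_l\|_\infty$. What remains is
\[
\int\big((g_i-K_{2kb}g_i)\circ T_{\theta_iz}\big)\,c\;d\mu,\qquad c=\prod_{j\ne i}g_j''\circ T_{\theta_jz}.
\]
The Fourier support of $c$ along orbits lies in $\{|\xi|\le1/(2kb)\}$, so $K_{2kb}c=c$. The operator $K_{2kb}$ commutes with the action, and it is self-adjoint because $\mu$ is invariant and $K$ is even. The remaining integral is therefore zero. \qed

\section{Proof of Theorem \ref{thm:upper}}\label{sec:pfupper}

Under \eqref{eq:reduce}, we must show that the error is $O(h_1^{2s})$. Put $\delta=n^{-s/(d+2s)}\log n$ and $\delta_\sigma=n^{-\sigma/(d+2\sigma)}\log n$. Comparing exponents with the help of \eqref{eq:gamma} and \eqref{eq:reduce} gives
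\begin{equation}\label{eq:ineq}
\rho^s\lesssim\delta,\qquad\rho^{2\alpha}+\delta^2+\eps^s\delta\lesssim h_1^s,\qquad\delta+\rho^\alpha\lesssim\delta_\sigma,\qquad\eps^\sigma\delta_\sigma\lesssim h_2^\sigma\le h_1^s .
\end{equation}

By Proposition \ref{pro:pilot}, $q=F\circ\hi+O(\rho^s)$, and $F\circ\hi$ is bounded in $C^s$ because $s\le\beta$. So the kernel estimate in \eqref{eq:pilotF} has bias $O(b_0^s)$ for $\chi'F\circ\hi$. By Bernstein's inequality on a grid of polynomial size, its fluctuation is $O(\delta)$ uniformly, with probability $1-O(1/n)$. Since $F$ competes in \eqref{eq:pilotF}, we get $\|q-\hq\|_\infty\lesssim\delta$. We condition on pilots for which this and Proposition \ref{pro:pilot} hold. By clipping, the other outcomes add $O(1/n)$ to the mean squared error.

\subsection{The expansion}
Since $f\circ\Phi=q\hJ/J$, equation \eqref{eq:vol} gives
\[
\varphi(f\circ\Phi)J=\hJ\Lambda(q,a+w)+O(\rho^{4\alpha})=\hJ\varphi(q)+pA_1(q,a)+\hJ^{-1}p^2wA_2(q,a)+O(\rho^{4\alpha}).
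\]
Substitute $q=\hq+v/\hJ$, and expand the three terms in $v$ to orders three, two and one. As $A_1(q,0)=0$, the $q$-derivatives of $A_1$ are $O(|a|)=O(\delta)$. So $\Theta$ equals \eqref{eq:expand} up to $O(\delta^4+\delta^2\rho^{2\alpha}+\rho^{4\alpha})$, which is $O(h_1^{2s})$.

\subsection{Bias of the density terms}
We apply Lemma \ref{lem:tails} to translations of $\T^d$. A function bounded in $C^t$ has $\tau_b\lesssim b^t$. Call $g$ {\em small} if $\|g\|_\infty\lesssim\delta$ and $\tau_b(g)\lesssim b^s$ for all $b\ge h_1$. Convolution with any $K_{b}$ preserves smallness.

Multiplication by a function $g_0$ bounded in $C^\sigma$ also preserves smallness. Indeed, $K_b$ fixes $(K_{4b}g)(K_{4b}g_0)$, so for $h_1\le b\le1$,
\[
\tau_b(gg_0)\lesssim\tau_{4b}(g)+\delta\,\tau_{4b}(g_0)\lesssim b^s+\delta b^\sigma\lesssim b^s .
\]
The last step uses $\delta\lesssim h_1^{s/2}$ and $s-\sigma\le s/2$, which holds because $s\le\beta\le2\alpha$.

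By Proposition \ref{pro:pilot}, $a$ is either bounded in $C^\beta$ or, when $\beta=2$, of size $O(\rho^{2\alpha})$. Also $q=(F\circ\Phi)e^a+O(\rho^{2\alpha})$. Thus both $a$ and $q-\hq$ are within $O(h_1^s)$ of functions bounded in $C^s$, and their products with cutoffs are small. Next, $p$, $\hJ$ and $c_j$ are bounded in $C^\sigma$, and $m_j$ is $a$ times a function bounded in $C^\sigma$. It follows that $\chi'v$ and the $u_j$ are small.

For deterministic $g$,
\[
\E Q_{j,b}[g]=\int K_b(z)\int(g\,u_j)(y)\,(\chi'v)(y+z)\,dy\,dz .
\]
Since $\int K_b\Gamma_b=\Gamma_b(0)$, Lemma \ref{lem:tails} shows, for $b\ge h_1$, that this differs from $\int g\,u_jv$ by $O(b^{2s})$ if $g=1$, and by $O(\delta b^{2s})$ if $g$ is small. So $Q_{1,h_1}[1]$ has bias $O(h_1^{2s})$. With $h'=\sqrt{\eps h_1}$, the independence of $V_3$ gives
\[
\E Q^*_{2,h_1}=\int u_2\,v\,\big(K_{h'}*(\chi'v)\big)+O(\delta h'^{2s})=\int u_2v^2+O(\delta h'^{2s}),
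\]
where the second equality is one more application of the lemma. By \eqref{eq:ineq}, $\delta h'^{2s}=\delta\eps^sh_1^s\lesssim h_1^{2s}$. The term $U_0(\T^d)$ is unbiased.

\subsection{Bias of the geometric terms}
Write
\[
|\tn(y+z)-\tn(y)|^2=z_iz_{i'}\int_0^1\!\!\int_0^1\partial_i\tn(y+\theta z)\cdot\partial_{i'}\tn(y+\theta'z)\,d\theta\,d\theta' .
\]
Then $\E W_{j,b}[g]$ is a finite sum of averages, over $\theta$ and $\theta'$, of integrals $\frac14\int z_iz_{i'}\partial_k\partial_lK_b(z)\,\Gamma(z)\,dz$. Here $\Gamma$ is a correlation of the five factors
\[
g,\qquad\omega_jG^{kl}p,\qquad\chi'p,\qquad\partial_i\tn,\qquad\partial_{i'}\tn,
\]
with shifts $0,0,z,\theta z,\theta'z$, and with $\tn$ taken coordinate by coordinate. The kernel $z_iz_{i'}\partial_k\partial_lK_b$ has bounded $L^1$ norm. Its integral against $\Gamma_b$ is $\partial_k\partial_l(z_iz_{i'}\Gamma_b)(0)$, which equals $\Gamma_b(0)\,\partial_k\partial_l(z_iz_{i'})$. Hence $\E W_{j,b}[g]$ equals $\int g\,\omega_jp^2w$ up to the error in Lemma \ref{lem:tails}.

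For the functions $g$ that occur, all five factors are bounded in $C^\sigma$, so the error is $O(b^{2\sigma})$. If $g$ is $K_\eps*(\chi'v)$ or $(K_{h'}-K_\eps)*(\chi'v)$, then three factors, namely $g$ and the two gradients, have sup norm $O(\delta_\sigma)$. At least one of them enters each term of the lemma through its sup norm, so the error is $O(\delta_\sigma b^{2\sigma})$. Therefore $W_{0,h_2}[1]$ has bias $O(h_2^{2\sigma})$. With $h'=\sqrt{\eps h_2}$,
\[
\E W^*_{1,h_2}=\int\omega_1p^2w\,\big(K_{h'}*(\chi'v)\big)+O(\delta_\sigma h'^{2\sigma})=\int\omega_1p^2w\,v+O(\delta_\sigma h'^{2\sigma}).
\]
The second equality is the lemma applied to $\omega_1G^{kl}p^2$, $\partial_k\tn$, $\partial_l\tn$ and $\chi'v$. By \eqref{eq:ineq}, $\delta_\sigma h'^{2\sigma}\lesssim h_2^{2\sigma}\le h_1^{2s}$.

\subsection{Variance}
Let $\bar K_b$ be the periodization of $b^{-d}(1+|z|/b)^{-d-1}$. Each starred statistic is a sum of three integrals $\int k\,d\mu_1d\mu_2d\mu_3$. The $\mu_i$ are independent, and each is a bounded multiple of $P_i$ minus a bounded density. The kernel satisfies
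\[
|k(y_1,y_2,y_3)|\lesssim m(y_1)\,\bar K_b(y_2-y_1)\,\bar K_{b'}(y_3-y_1),\qquad(b,b')\in\{(h,\eps),(h',h'),(h',\eps)\}.
\]
For $Q$ we may take $m=1$. For $W$ we may take $m=R^{2\alpha}$. Indeed $b\le\eps\le R$, so Proposition \ref{pro:pilot}(b) gives $|\tn(y+z)-\tn(y)|\lesssim|z|\,R(y)^\alpha(1+|z|/b)^\alpha$.

Split each $\mu_i$ into its mean and its fluctuation. The resulting terms are orthogonal. The term that takes the fluctuations for $i\in I$ has second moment $O\big(n^{-|I|}\int(\int|k|\,dy_{I^c})^2dy_I\big)$. By the Cauchy--Schwarz inequality, the variance is at most a constant times
\begin{equation}\label{eq:var}
\|m\|_2^2\,\Big(\frac1n+\frac{b^{-d}+b'^{-d}}{n^2}+\frac{(bb')^{-d}}{n^3}\Big)\;\lesssim\;\frac{\|m\|_2^2}{n^2h^d},
\end{equation}
where we used $h\le b,b'\le\eps$ and $bb'\ge\eps h$. The unstarred statistics obey the same final bound, by the same argument with fewer variables.

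For $Q$ and $U_0$, this bound is $n^{-2}h_1^{-d}=h_1^{4s}$. For $W$, its expectation over the pilot is at most a constant times $\eps^{4\sigma}n^{-2}h_2^{-d}=h_2^{4\sigma}\le h_1^{4s}$. This proves the first assertion.

If $M$ is known, let $\hi$ be the embedding of $M$ itself from Section \ref{sec:pfpilot}. Then $\nu=0$ and $a=w=0$. The second condition in \eqref{eq:reduce} was used only to control these quantities, so it can be dropped, and the same proof gives the second assertion. \qed

\section{Proof of Theorem \ref{thm:lower}}\label{sec:pflower}

Fix a smooth closed connected hypersurface $M_0\subset\R^{d+1}\subset\R^D$ that meets $[-1,2]^d\times[-1,1]$ exactly in $[-1,2]^d\times\{0\}$. Let $f_0=1/\vol(M_0)$. All perturbations take place over $[0,1]^d$. A density $f(x)$ on the perturbed piece is extended to $\R^D$ by multiplying $f-f_0$ by a fixed cutoff in the other coordinates and adding $f_0$. For an entropy functional,
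\[
\varphi''(f_0)\ne0\qquad\text{and}\qquad\varphi(f_0)-f_0\varphi'(f_0)\ne0 .
\]

We use the method of two fuzzy hypotheses \cite[Section 2.7.4]{Tsy09}. Suppose that two priors put $\Theta$, with probability tending to one, in two intervals at distance $\Delta$. If the two mixture laws of the data are within total variation $1/2$, then the minimax risk is $\gtrsim\Delta$. We may take the sample size to be Poisson with mean $2n$, since it then exceeds $n$ with probability tending to one.

\subsection{The first two terms}
Let $\psi_0\not\equiv0$ be smooth, supported in $(0,1)^d$, with integral zero. Along the densities $f_0(1+t\psi_0)$ on $M_0$, the functional has nonzero second derivative at $t=0$. So it has nonzero first derivative at some small $t_0$. Comparing $t_0$ with $t_0+cn^{-1/2}$ gives the term $n^{-1/2}$.

Next, divide the cube into cells of side $h\sim cn^{-2/(d+4s)}$. In each cell, multiply $f_0$ by $1\pm h^s\psi_0$, with $\psi_0$ rescaled to the cell and with independent signs. This shifts $\Theta$ by $\frac12\varphi''(f_0)f_0^2h^{2s}\int\psi_0^2+O(h^{3s})$. The $\chi^2$ divergence of the mixture from the uniform model is
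\[
\cosh\Big(2nf_0h^{d+2s}\!\int\psi_0^2\Big)^{h^{-d}}-1\;\le\;\exp(Cn^2h^{d+4s})-1,
\]
which is small for small $c$. This gives the second term.

\subsection{Two priors on the manifold}
We may assume $\gamma(\alpha)<1/2$, so that $d>4\alpha\ge4$. Divide $[0,1]^d$ into {\em blocks} of side $\ell\sim n^{-1/d}$, with rescaled coordinate $\xi\in[-\frac12,\frac12]^d$. Divide the inner part $[-\frac14,\frac14]^d$ of each block into {\em cells} of side $h=\ell r$, with rescaled coordinate $\xi'\in[-\frac12,\frac12]^d$. Here $r\sim c_1n^{-1/(d+4\alpha)}$ for a small constant $c_1$. Note that $\ell=o(r)$.

Fix a smooth $\psi$ supported in $(-\frac12,\frac12)^d$ and equal to one on $[-\frac14,\frac14]^d$. Under hypothesis $e\in\{0,1\}$, define, independently in each block and in each cell,
\[
U=\ell^\beta\,\psi(\xi)\sum_{\mu\in\mathbb N_0^d}\zeta_\mu\xi^\mu,\qquad V=h^\beta\,\psi(\xi')\cos(e\,\xi'_1+\theta).
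\]
The phase $\theta$ is uniform on $[0,2\pi]$, and $V=0$ outside the cells. The $\zeta_\mu$ are i.i.d.\ with density $\phi_0^4$, where $\phi_0$ is smooth and supported in $[-1,1]$. Replace the flat piece of $M_0$ by the graph of $u=U+V$, and give it the density
\[
f=f_0\,p/J,\qquad p=1+{\rm div}(V\nabla U),\qquad J=\sqrt{1+|\nabla u|^2}.
\]
The $x$-coordinate of a sample then has density $f_0p$ on the cube. We have $|p-1|\lesssim(\ell h)^\alpha$, and $p-1$ integrates to zero over each cell. In particular $f$ is a probability density.

{\bf Membership in $\cP$.} Say that a function has {\em size $A$ at scale $\lambda$} if its derivatives of each order $j\ge0$ are $O(A\lambda^{-j})$. Size $\lambda^\beta$ at scale $\lambda\le1$ implies a bounded $C^\beta$ norm. This applies to $U$ and $V$, so the manifold belongs to $\cM$ for large $L$. Next write
\[
f/f_0=g(\nabla U,\nabla V)+V\Delta U/J,\qquad g(x,y)=\frac{1+x\cdot y}{\sqrt{1+|x+y|^2}} .
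\]
The term $V\Delta U/J$ has size $h^\beta$ at scale $h$. The function $g(\nabla U,0)-1$ has size $\ell^{2\alpha}\le\ell^\beta$ at scale $\ell$. Since $\nabla_yg(x,0)=x|x|^2(1+|x|^2)^{-3/2}$, the function $g(\nabla U,\nabla V)-g(\nabla U,0)$ has size $\ell^{3\alpha}h^\alpha+h^{2\alpha}\lesssim h^\beta$ at scale $h$. So $f$ is bounded in $C^\beta$, and hence in $C^s$.

{\bf Separation.} Using $\int(p-1)=0$,
\[
\int_{[0,1]^d}\varphi(f)J\,dx=\varphi(f_0)+\frac{\varphi(f_0)-f_0\varphi'(f_0)}2\int|\nabla u|^2\,dx+O(\ell^{4\alpha}).
\]
We have $\E[\nabla U\cdot\nabla V]=0$, and $\E|\nabla V|^2=\frac12h^{2\alpha}(|\nabla\psi|^2+e^2\psi^2)(\xi')$ in each cell. The two prior means of $\int|\nabla u|^2$ therefore differ by a positive constant times $h^{2\alpha}$. By independence of the blocks, its standard deviation is $O(\ell^{2\alpha}n^{-1/2})$. Both this and $\ell^{4\alpha}$ are $o(h^{2\alpha})$. The priors thus separate $\Theta$ by $\Delta\asymp h^{2\alpha}\asymp n^{-\gamma(\alpha)}$.

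\subsection{The priors are indistinguishable}
Write $H^2(P,Q)=\int(\sqrt{dP}-\sqrt{dQ})^2$ for finite measures. We need the fact that a shift of the coefficients with a random sign is visible only at second order.

\begin{lemma}\label{lem:shift}
Let $t=(t_\mu)$ have finitely many nonzero entries. Then $H({\rm law}(\zeta\pm t),{\rm law}(\zeta))\lesssim\|t\|_1^2$, where the sign is uniform and independent of $\zeta$.
\end{lemma}

\begin{proof}
Restrict to the coordinates where $t_\mu\ne0$. Let $\phi=\prod_\mu\phi_0(\zeta_\mu)$ and $g=\phi^2$, and let the subscripts $\pm$ denote shifts by $\pm t$. Pointwise,
\[
0\le\sqrt{\frac{g_+^2+g_-^2}2}-\frac{g_++g_-}2\le\frac{(g_+-g_-)^2}{4(g_++g_-)}\le\frac{(\phi_+-\phi_-)^2}2 .
\]
Hence the Hellinger distance is at most $\frac12\|\partial_t^2g\|_2+2\|\partial_t\phi\|_4^2$, where $\partial_t=\sum_\mu t_\mu\partial_\mu$. By the product structure, $\|\partial_\mu\partial_{\mu'}g\|_2$ and $\|\partial_\mu\phi\|_4$ are bounded independently of the number of coordinates.
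\end{proof}

The data in different blocks are independent, and the data outside the cube have the same law under both hypotheses. It suffices to show that one block contributes $O(r^{d+4\alpha})$ to $H^2$. The total is then $O(nr^{d+4\alpha})=O(c_1^{d+4\alpha})$, which is small.

The number $k$ of samples in a block is Poisson with mean $2nf_0\ell^d=O(1)$, independently of $U$ and $V$. Given $k$, the rescaled locations $\xi_1,\dots,\xi_k$ and the heights have the joint law $d\xi_1\cdots d\xi_k\,\Pi_e$, where
\[
\Pi_e(B)=\E_e\Big[\prod_{i=1}^kp(x_i)\;{\bf 1}\{(u(x_i))_{i\le k}\in B\}\Big].
\]
We bound $H^2(\Pi_0,\Pi_1)$ for fixed locations in three cases.

{\bf Case 1: no two points share a cell.} For each $x$, the law of $V(x)$ does not depend on $e$. For a continuous function $\vartheta$ with antiderivative $\bar\vartheta$,
\[
\E_e[p(x)\vartheta(V(x))\mid U]=\E_e[\vartheta(V(x))]+\Delta U(x)\,\E_e[V(x)\vartheta(V(x))]+\nabla U(x)\cdot\nabla_x\E_e[\bar\vartheta(V(x))].
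\]
The right side does not depend on $e$. Since the cells are independent, $\Pi_0=\Pi_1$.

{\bf Case 2: two different pairs each share a cell, or a pair shares a cell and a third point is within $2\sqrt d\,r$ of one of its members, in the coordinate $\xi$.} These locations have measure $O(k^4r^{2d})$, and $H^2(\Pi_0,\Pi_1)\le2^{k+1}$ always. After averaging over $k$, they contribute $O(r^{2d})$, which is $O(r^{d+4\alpha})$.

{\bf Case 3: exactly one pair, say $\xi_1,\xi_2$, shares a cell, and $R_i=|\xi_i-\xi_1|>2\sqrt d\,r$ for all $i\ge3$.} Let $\Pi_e'$ be $\Pi_e$ without the weight $\prod_ip(x_i)$. By data processing,
\[
H^2(\Pi_e,\Pi_e')\le C^k(\ell h)^{2\alpha}\le C^kr^{4\alpha}.
\]
Let $\Pi_*$ be the unweighted law of the heights after $V(x_1)$ and $V(x_2)$ are replaced by zero. It does not depend on $e$. We compare $\Pi'_e$ with $\Pi_*$ by absorbing $V(x_1)$ and $V(x_2)$ into the coefficients of $U$.

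Put $v_j=\ell^{-\beta}V(x_j)$, so that $|v_j|\lesssim r^\beta$ and $|v_1-v_2|\lesssim r^\alpha|\xi_1-\xi_2|$. For $i\ge3$, let
\[
\lambda_i(\xi)=1-\frac{(\xi-\xi_1)\cdot(\xi_i-\xi_1)}{R_i^2}.
\]
Then $\lambda_i(\xi_1)=1$, $\lambda_i(\xi_i)=0$ and $|\lambda_i(\xi_2)-1|\le|\xi_1-\xi_2|/R_i\le\frac12$. Let $\lambda_0$ be the affine function, with gradient parallel to $\xi_2-\xi_1$, that equals $v_1$ at $\xi_1$ and $v_2/\prod_{i\ge3}\lambda_i(\xi_2)$ at $\xi_2$. Its coefficients are at most $C^k(r^\alpha+r^\beta/r)=2C^kr^\alpha$.

The polynomial $\lambda_0\prod_{i\ge3}\lambda_i$ takes the values $v_1,v_2,0,\dots,0$ at $\xi_1,\dots,\xi_k$. The $\ell^1$ norm of coefficients is submultiplicative, so its coefficient vector $t$ satisfies
\[
\|t\|_1\le C^kr^\alpha\prod_{i\ge3}R_i^{-1}.
\]
Since $\psi(\xi_1)=\psi(\xi_2)=1$, replacing $\zeta$ by $\zeta+t$ turns the heights under $\Pi_*$ into the heights under $\Pi_e'$. The vector $t$ depends only on the phase $\theta$ of the shared cell, and it changes sign under $\theta\mapsto\theta+\pi$. By Lemma \ref{lem:shift}, convexity and data processing,
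\[
H^2(\Pi_e',\Pi_*)\le C^kr^{4\alpha}\prod_{i\ge3}R_i^{-4}.
\]
As $d>4$, each $R_i^{-4}$ has a bounded integral in $\xi_i$. The locations of the pair have measure $O(r^d)$, and there are fewer than $k^2$ choices of the pair. Averaging over $k$ gives $O(r^{d+4\alpha})$, which completes the proof. \qed

\section{Proof of Theorem \ref{thm:geo}}\label{sec:pfgeo}

Let $\cK f(x)=\E\tilde f_2(x)=\int_Mb^{-d}k_0(d_M(x,x')/b)f(x')\,d\vol_M(x')$.

\begin{lemma}\label{lem:geo}
If $g$ is the restriction to $M$ of a function bounded in $C^s(\R^D)$, then for small $b$,
\[
\|\cK f-f\|_\infty\lesssim b^s\qquad\text{and}\qquad\Big|\int_Mg\,(\cK f-f)\,d\vol_M\Big|\lesssim b^{2s}.
\]
\end{lemma}

We first deduce the theorem, with $s\le d/4$ and on the event of Proposition \ref{pro:pilot}. By Rosenthal's inequality, the error of the kernel estimate in \eqref{eq:pilotF} has sixth moment $O(b_0^{6s})$ at each point. Since $F$ competes in the $L^3$ minimization, and replacing $\hi$ by $\Phi$ costs $O(\rho^s)$, we get
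\[
\E\|\hF-f\|_{L^3(M)}^6\lesssim n^{-6s/(d+2s)}.
\]
By Taylor's theorem,
\[
\Theta=\int_M(e_0+e_1f+e_2f^2)f\,d\vol_M+O\big(\|\hF-f\|_{L^3(M)}^3\big).
\]
Given $\hF$, the mean of the unclipped estimator differs from this integral by
\[
\int_M(e_1f+2e_2f^2)(\cK f-f)\,d\vol_M+\int_Me_2f\,(\cK f-f)^2\,d\vol_M ,
\]
which is $O(b^{2s})$ by Lemma \ref{lem:geo}. Geodesic balls of radius $b$ have volume $O(b^d)$, so the argument for \eqref{eq:var} bounds the variance by $O(n^{-1}+n^{-2}b^{-d}+n^{-3}b^{-2d})$. The choice $b=n^{-3/(2d+4s)}$ proves the first assertion.

If $\varphi(t)=t^2$, then $e_0=e_2=0$ and $e_1=1$. There is no Taylor remainder and no term $n^{-3}b^{-2d}$, and $b=n^{-2/(d+4s)}$ proves the second assertion. \qed

\subsection{Proof of Lemma \ref{lem:geo}}
A closed submanifold of reach $\tau$ has injectivity radius at least $\pi\tau$ (\cite{AB06}; see \cite[Proposition 2.3]{BH21}). So geodesic polar coordinates are valid at radius $b$.

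Let $\Omega$ be the bundle of orthonormal frames $(x,\mathbf e_1,\dots,\mathbf e_d)$ of $M$. Let $T_t$ move $x$ along the geodesic with velocity $\mathbf e_1$ and transport the frame in parallel. By Liouville's theorem, this flow preserves the product of volume and Haar measure. Polar coordinates give
\begin{equation}\label{eq:polar}
\cK f(x)=\text{the average over frames at $x$ of }\int_0^1\kappa(t)\,(f\circ T_{bt})\,\cJ(bt)\,dt .
\end{equation}
Here $\cJ(t)=\det(Z(t)/t)$, where $Z$ solves the Jacobi equation $Z''=-(\mathsf R\circ T_t)Z$ with $Z(0)=0$ and $Z'(0)=I$. By the Gauss equation, the entries of $\mathsf R$ are
\[
\mathsf R_{ij}={\rm II}(\mathbf e_i,\mathbf e_j)\cdot{\rm II}(\mathbf e_1,\mathbf e_1)-{\rm II}(\mathbf e_i,\mathbf e_1)\cdot{\rm II}(\mathbf e_j,\mathbf e_1),\qquad2\le i,j\le d,
\]
where ${\rm II}$ is the second fundamental form. For $d=1$ we have $\cJ=1$.

The form ${\rm II}$ is bounded in $C^{\beta-2}$, where $C^0$ means the sup norm. Along the flow, $x'=\mathbf e_1$ and $\mathbf e_i'={\rm II}(\mathbf e_1,\mathbf e_i)$. Bootstrapping these equations bounds $x(t)$ in $C^\beta$ and $\mathbf e_i(t)$ in $C^{\beta-1}$. Hence, along every orbit, $f$ and $g$ are bounded in $C^s$, and $\mathsf R$ is bounded in $C^{\beta-2}$.

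Iterating $Z(t)=tI-\int_0^t(t-t')(\mathsf R\circ T_{t'})Z(t')\,dt'$ and expanding the determinant gives
\begin{equation}\label{eq:jac}
\cJ(t)=1+\sum_{1\le j\le\beta}t^{2j}\sum_{I}\int_{[0,1]^j}\prod_{l=1}^j\mathsf R_{I_l}\circ T_{\theta_lt}\;dm_{I}(\theta)+O(t^{2\beta}).
\end{equation}
The inner sum is over $j$-tuples $I$ of matrix entries, and the finite signed measures $m_I$ do not depend on $M$ or $t$. In particular, $(f\circ T_t)\cJ(t)$ is within $O(t^s)$ of a polynomial in $t$ of degree at most $\beta$ with constant term $f(x)$. The moment conditions on $\kappa$ give the first bound.

For the second bound, multiply \eqref{eq:polar} by $g$, integrate over $M$ and insert \eqref{eq:jac}. The remainder contributes $O(b^{2\beta})=O(b^{2s})$. The other terms are averages of expressions
\begin{equation}\label{eq:term}
\int_0^1\kappa(t)\,(bt)^{2j}\,\Gamma(bt)\,dt,\qquad\Gamma(t)=\int_\Omega g\,(f\circ T_t)\prod_{l=1}^j\mathsf R_{I_l}\circ T_{\theta_lt},\qquad0\le j\le\beta .
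\end{equation}
The total mass of $\Omega$ is $\vol(M)\le L$, so Lemma \ref{lem:tails} applies to the flow. At any scale $\lambda\le1$, it approximates $\Gamma$ by $\Gamma_\lambda$ with three kinds of error: $\lambda^{2s}$ always, $\lambda^{s+\beta-2}$ if $j\ge1$, and $\lambda^{2\beta-4}$ if $j\ge2$. Since $s\le\beta$, all of these are $O(\lambda^{s_j})$, where $s_j=\max(2s-2j,0)$.

Let $k=\lfloor2\beta\rfloor+1>s_j$. By Bernstein's inequality for band-limited functions, the $k$-th derivative of $\Gamma_\lambda-\Gamma_{2\lambda}$ is $O(\lambda^{s_j-k})$. Summing over dyadic scales from $b$ to $1$ shows that the $k$-th derivative of $\Gamma_b$ is $O(b^{s_j-k})$. So on $[0,b]$, the function $\Gamma$ is within $O(b^{s_j})$ of a polynomial of degree at most $2\beta$.

By the moment conditions on $\kappa$, the expression \eqref{eq:term} is $O(b^{2j+s_j})=O(b^{2s})$ for $j\ge1$. For $j=0$ it equals $\Gamma(0)+O(b^{2s})$, and $\Gamma(0)=\int_Mgf\,d\vol_M$. \qed

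\end{document}
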